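# OPTIMAL RUIN IN A PORTFOLIO SELECTION PROBLEM WITH PROPORTIONAL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an optimal investor ever reaches the solvency boundary in the infinite horizon consumption and investment problem with one stock and proportional transaction costs. The utility function $f$ is nonnegative, continuous, concave, and sublinear, with $f(0)=0$, and the value function is assumed finite. We show that, unless the investor is satiated, an optimal control leads to ruin with positive probability if and only if $f'(0)<\infty$ and the discount rate is at least an explicit threshold that does not depend on $f$. In this regime optimal controls exist, and they reach the boundary only at the vertex of the solvency cone. An investor with no long stock position and with wealth at most an explicit level is ruined at a deterministic time. For every other investor, leverage tends to infinity on the way to ruin, and the marginal value of cash is an explicit multiple of a Laplace transform of the ruin time. Above the threshold, the law of the optimal exit time is discontinuous in the initial state.

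**Key words.** singular control, state constraints, portfolio selection, transaction costs, exit time, free boundary problem

**AMS subject classifications.** 93E20, 91G10, 49L25, 60J70

## 1. Introduction

State constraints in singular control are often handled by stopping the state process when it reaches the boundary. A basic example is optimal consumption with proportional transaction costs. An investor holds a bank account with interest rate $r>0$ and a stock with mean return $b>r$ and volatility $\sigma>0$. She pays proportional fees $\lambda>0$ on purchases and $\mu\in(0,1)$ on sales, must keep her position in a solvency cone $\mathbb S$, and maximizes $\mathbb E\int_0^\infty e^{-\beta t}f(C(t))dt$. At the first time $\tau$ that her position reaches $\partial\mathbb S$ she is ruined, and consumption stops forever.

Budhiraja and Ross [2] proved convergence of a Markov chain scheme for this problem, for any continuous $f\ge0$ with $f(0)=0$ whose value function is finite and continuous. One of their main difficulties is the convergence of exit times, since the diffusion degenerates, and exit at the vertex of $\mathbb S$ needs a separate argument in their proof. This suggests a question about the control problem itself. *Does an optimally controlled state ever exit, and if so, where?*

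In the classical cases it does not. For power and logarithmic utility the optimal state remains in an interior wedge; see Davis and Norman [6] and Shreve and Soner [16], and [4, 10] for the full range of well posed parameters. Without transaction costs, Karatzas, Lehoczky, Sethi, and Shreve [12] treated smooth strictly concave utilities, including those with $f'(0)<\infty$. They showed that ruin is never optimal unless it is rewarded by more than $f(0)/\beta$. For general concave utilities with transaction costs, the value function is known to be a viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation [11, 7]; recent work on regularity and on related models includes [3, 8]. Ruin under transaction costs is studied in [1], where consumption is fixed and the probability of ruin is minimized. To our knowledge, the question above has not been considered.

We answer it for concave sublinear $f$ with finite value. Theorem 4.3 shows that an unsatiated optimal investor is ruined with positive probability exactly when $f'(0)<\infty$ and $\beta\ge\beta^*$. The threshold $\beta^*>b$ is the root of an elementary equation, and it tends to infinity as the fees vanish. Transaction costs can therefore make ruin optimal.

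The remaining results concern this regime. Theorem 5.5 shows that an optimal state can exit only at the vertex, which is the degenerate case of [2]. The reason is that the sell region covers the leveraged edge of $\mathbb S$ in a layer that is tangent to this edge at the origin. Theorem 7.1 describes the approach to the vertex. A sufficiently poor investor without stock simply spends her cash. Any other investor who is ruined holds stock until the end, with leverage tending to infinity. For these investors $\nabla V$ is given by an exact formula in terms of $\tau$. It follows that, for $\beta>\beta^*$, the discontinuity of exit times that [2] illustrates with an ordinary differential equation occurs along optimal paths (Corollary 7.2). We do not determine when ruin has probability one.

Our starting point is that a nearly ruined investor is nearly risk neutral. The risk neutral value is built from the dividend barrier solution of Gerber and Shiu [9], with the bank loan as the liability. Their barrier strategy exits through the edge of $\mathbb S$, so this approximation predicts the wrong exit point. The main step is to show that the true value lies strictly below its risk neutral approximation but is tangent to it along the edge. A Hopf boundary point argument then forces sales near every point of the edge.

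We also use the martingale property of marginal values, which is familiar from duality theory [5]. The horizon $T^*$ in section 6 is an analogue of the no-purchase horizon of Liu and Loewenstein [14] for problems with a terminal date.

Section 2 formulates the problem, and section 3 solves its risk neutral version. Section 4 proves the criterion for ruin, and section 5 locates the exit point. Section 6 treats investors without stock. Section 7 contains the main result on the approach to ruin, and section 8 gives numerical values. Two technical proofs are in the appendix.

We write $e_1,e_2$ for the coordinate vectors and $\nu\doteq(-1,1)$. For a concave function $V$, $\partial V(z)$ is its set of supergradients, and $V'(z;u)=\min_{\xi\in\partial V(z)}\xi\cdot u$ is its one-sided directional derivative. Discounted terminal terms are zero when the terminal time is infinite.

## 2. Optimal consumption and the exit time

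Let $W$ be a Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. We measure stock holdings at the bid price and put $\kappa\doteq(1+\lambda)/(1-\mu)>1$. The state $Z=(X,Y)$ then satisfies

$$
\begin{aligned}
dX&=(rX-C)dt-\kappa\,dM+dN,\\
dY&=bY\,dt+\sigma Y\,dW+dM-dN,\qquad Z(0-)=z=(x,y).
\end{aligned}\tag{1}
$$

Here $C\ge0$ is progressively measurable. The cumulative purchases $M$ and sales $N$ are adapted, nondecreasing, and right continuous, with $M(0-)=N(0-)=0$. Set
$$S(t)\doteq e^{(b-\sigma^2/2)t+\sigma W(t)},\qquad D(t)\doteq\operatorname{diag}(e^{rt},S(t)).$$
Changing $z$ by $u$ changes $Z(t)$ by $D(t)u$.

The liquidation value is $\Lambda(z)\doteq\min\{x+y,\,x+\kappa y\}$, and $\mathbb S\doteq\{\Lambda\ge0\}$. A control $U=(C,M,N)$ is *admissible* if $Z(t)\in\mathbb S$ for all $t$. For $\beta>0$ define

$$
J(z,U)\doteq\mathbb E\int_0^\infty e^{-\beta t}f(C(t))dt,\qquad V(z)\doteq\sup_UJ(z,U),\tag{2}
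$$

$$
\tau\doteq\inf\{t\ge0:Z(t)\notin\mathbb S^o\}.\tag{3}
$$

Admissibility forces $Z=0$, and $C=0$ a.e., on $[\tau,\infty)$; see [16, 2]. The exit point is therefore $Z(\tau-)$. A control prescribed only up to a stopping time is understood to be continued admissibly. We assume the following throughout.

**Condition 2.1.** *The function $f:[0,\infty)\to[0,\infty)$ is continuous, concave, and not identically zero. Moreover $f(0)=0$, and $f(c)/c\to0$ as $c\to\infty$.*

Put $a\doteq f'(0+)\in(0,\infty]$ and $\tilde f(p)\doteq\sup_{c\ge0}(f(c)-pc)$, so that $\tilde f(p)=0$ for $p\ge a$. The set of *unsatiated* states is
$$\mathbb O\doteq\{z\in\mathbb S^o:V(z)<\beta^{-1}\sup f\}.$$

*Remark* 2.2. The constraint $C\le p$ used in [2] corresponds to the utility $f(\cdot\wedge p)$, which again satisfies Condition 2.1.

The function $V$ is concave, positive on $\mathbb S^o$, and zero on $\partial\mathbb S$. A position $z$ can be traded into $z'$ exactly when $z-z'\in\mathbb S$, and then $V(z)\ge V(z')$. Hence, if $V$ is finite,

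$$
0\le\xi_1\le\xi_2\le\kappa\xi_1\qquad\text{for }\xi\in\partial V(z),\ z\in\mathbb S^o.\tag{4}
$$

Let $\mathcal L\varphi\doteq\frac12\sigma^2y^2\varphi_{yy}+by\varphi_y+rx\varphi_x-\beta\varphi$. When $V$ is finite and continuous on $\mathbb S$, we use two standard facts; see [11] and [7, section 9 and Theorem 10.1]. The first is the dynamic programming principle: for every admissible control,

$$
\Xi(t)\doteq\int_0^te^{-\beta s}f(C(s))ds+e^{-\beta t}V(Z(t))\tag{5}
$$

is a supermartingale with $\Xi(0)\le V(z)$. The second is that $V$ is a viscosity solution in $\mathbb S^o$ of

$$
\max\{\mathcal LV+\tilde f(V_x),\ V_y-\kappa V_x,\ V_x-V_y\}=0.\tag{6}
$$

For an optimal control, $\Xi$ is consequently a uniformly integrable martingale with limit $\int_0^\infty e^{-\beta s}f(C)ds$. It is continuous because the filtration is Brownian. Thus

$$
V(Z(t-))=V(Z(t))\qquad\text{for all }t\ge0.\tag{7}
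$$

In particular, if $z\in\mathbb S^o$, then $\tau>0$, and $Z(\tau-)\in\partial\mathbb S$ on $\{\tau<\infty\}$.

## 3. The risk neutral problem

**The threshold.** For $\beta>b$, let $n_-<0$ and $n_+>1$ be the roots of
$$\tfrac12\sigma^2n(n-1)+(b-r)n=\beta-r.$$
The function $k(w)\doteq w^{n_+}-w^{n_-}$, $w\ge1$, satisfies $k(1)=0$, $k'>0$, and

$$
\tfrac12\sigma^2w^2k''+(b-r)wk'=(\beta-r)k.\tag{8}
$$

Hence $k''(1)<0$, and $k''$ changes sign exactly once, at a point $\zeta>1$. By (8),
$$k_0\doteq\zeta k'(\zeta)-k(\zeta)=\frac{\beta-b}{\beta-r}\,\zeta k'(\zeta)>0.$$
The constants in our results are

$$
\zeta=\left(\frac{n_-(n_--1)}{n_+(n_+-1)}\right)^{1/(n_+-n_-)},\qquad
\rho\doteq\frac{k'(\zeta)}{k_0}=\frac{\beta-r}{(\beta-b)\zeta},\qquad
A\doteq\frac{n_+-n_-}{k_0}.\tag{9}
$$

The following lemma is proved in the appendix.

**Lemma 3.1.** *The map $\beta\mapsto\rho$ is a continuous decreasing bijection of $(b,\infty)$ onto $(1,\infty)$.*

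Define $\beta^*$ by $\rho(\beta^*)=\kappa$. Then $\beta^*\to\infty$ as $\kappa\downarrow1$.

For $\beta\ge\beta^*$, put $\mathbb K\doteq\{x<0,\ |x|\le y\le\zeta|x|\}$ and define on $\mathbb S$

$$
G(z)\doteq\begin{cases}|x|\,k(y/|x|)/k_0,&z\in\mathbb K,\\ x+\rho y,&z\notin\mathbb K,\ y\ge0,\\ x+\kappa y,&y<0.\end{cases}\tag{10}
$$

On $\mathbb K$, with $w=y/|x|$,

$$
\nabla G=k_0^{-1}\big(wk'(w)-k(w),\ k'(w)\big).\tag{11}
$$

On $(1,\zeta)$ we have $(wk'-k)'=wk''<0$ and $(w-k/k')'=kk''/(k')^2<0$. Thus, as $w$ increases from $1$ to $\zeta$, the derivative $G_x$ decreases strictly from $A$ to $1$, and $G_y/G_x$ increases strictly from $1$ to $\rho$. In particular $A>1$.

Since $k''(\zeta)=0$, the function $G+(\kappa-\rho)y^-$ is $C^2$ on $\mathbb S^o$. Since $\rho\le\kappa$, the function $G$ is concave, its supergradients satisfy (4), and $\Lambda\le G\le A\Lambda$. Finally, by (8),

$$
h\doteq-\mathcal LG=\begin{cases}0,&z\in\mathbb K,\\ (\beta-r)(x+y/\zeta),&z\notin\mathbb K,\ y\ge0,\\ (\beta-r)G-(b-r)\kappa y,&y<0,\end{cases}\tag{12}
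$$

and $h>0$ on $\mathbb S^o\setminus\mathbb K$.

Let $V_0$ be the value function (2) for the linear utility $c\mapsto c$.

**Proposition 3.2.** *If $\beta\ge\beta^*$, then $V_0=G$. If $\beta<\beta^*$, then $V_0=\infty$ on $\mathbb S^o$.*

*Proof.* We first note that allowing a general nondecreasing withdrawal process $F$ does not increase $V_0$. Indeed, leave the withdrawals in a subaccount $R$, with $dR=(r-n)R\,dt+dF$, and consume at rate $nR$. This earns the fraction $n/(n+\beta-r)$ of $\int e^{-\beta t}dF$, and $n$ is arbitrary. In particular $V_0\ge\Lambda$.

Let $\beta\ge\beta^*$. Apply the Itô–Tanaka formula to $e^{-\beta t}G(Z(t))$ before $\tau$. The trades and the kink at $y=0$ contribute nonpositive terms. Localization gives, for every admissible control,

$$
\mathbb E\int_0^\tau e^{-\beta t}\big(C\,G_x(Z)+h(Z)\big)dt\le G(z).\tag{13}
$$

Since $G_x\ge1$, we have $V_0\le G$. Equality holds for $y\le0$, where $G=\Lambda$.

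For $y>0$, use the barrier strategy of [9]. Until $X+Y=0$, take
$$Y=yS,\qquad X(t)=-e^{rt}\max\Big\{-x,\ \sup_{s\le t}e^{-rs}Y(s)/\zeta\Big\}.$$
The state stays in $\mathbb K$, and withdrawals occur only where $G_x=1$. By Itô's formula, the expected discounted withdrawals up to time $t$ equal $G(z)-\mathbb E e^{-\beta t}G(Z(t))$. The last term is at most $Aye^{(b-\beta)t}$, which tends to zero. Thus $V_0=G$.

Now let $\beta<\beta^*$, and let $G,\mathbb K,\zeta,A$ correspond to $\beta^*$. After an initial trade we may assume that $z$ is interior to $\mathbb K$. Consume nothing, and buy just enough stock to stay in $\mathbb K$. Explicitly, until it reaches zero, $\log(Y/|X|)$ is a Brownian motion with drift, reflected downward at $\log\zeta$ with regulator $\ell$, and $dM=Y\,d\ell/(\kappa\zeta-1)$.

Then $Y=yS\exp(\ell/(\kappa\zeta-1))$ has all moments on bounded time intervals. Purchases occur where $G_y=\kappa G_x$, so $e^{-\beta^*t}G(Z(t))$ is a martingale. Liquidating at time $t$ gives
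$$V_0(z)\ge e^{-\beta t}\,\mathbb E\Lambda(Z(t))\ge e^{(\beta^*-\beta)t}G(z)/A.$$
Let $t\to\infty$. ∎

**Small positions.** Controls for $\epsilon z$ are the multiples by $\epsilon$ of controls for $z$, and $f(\epsilon c)/\epsilon\uparrow ac$ as $\epsilon\downarrow0$. By monotone convergence,

$$
V(\epsilon z)/\epsilon\uparrow aV_0(z)\qquad\text{as }\epsilon\downarrow0,\quad z\in\mathbb S^o.\tag{14}
$$

The limit is finite exactly under the following condition.

**Condition 3.3.** *$a<\infty$ and $\beta\ge\beta^*$.*

Under Condition 3.3 we have $V\le aG$. For $z\in\mathbb S^o$ and $\xi\in\partial V(z)$, (4) and $V(0)=0$ give

$$
\xi_1\Lambda(z)\le\xi\cdot z\le V(z)\le aG(z)\le aA\Lambda(z).\tag{15}
$$

Thus $\xi_1\le aA$, the function $V$ is finite and Lipschitz on $\mathbb S$, and (5)–(7) apply. The next lemma is proved in the appendix.

**Lemma 3.4.** *Under Condition 3.3, an optimal control exists for every $z\in\mathbb S$.*

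**Lemma 3.5.** *Under Condition 3.3, $V<aG$ on $\mathbb S^o$.*

*Proof.* Suppose $V(z)=aG(z)$ at an interior point, and take an optimal control. Since $f(c)\le ac$, (13) forces $h(Z)=0$ and $C(G_x(Z)-1)=0$ for a.e. $t<\tau$. At these times $Z\in\mathbb K$, and $C=0$ unless $Y+\zeta X=0$.

The continuous quadratic variation of $Y+\zeta X$ is $\sigma^2Y^2dt$, and $Y>0$ on $\mathbb K$. By the occupation times formula, the set of such times with $Y+\zeta X=0$ is Lebesgue null. Hence $C=0$ a.e., contradicting $V(z)>0$. ∎

## 4. The marginal value of cash and the criterion for ruin

We first identify the supergradients of $V$ near the boundary.

**Lemma 4.1.** *Assume Condition 3.3. Let $z_n\in\mathbb S^o$ satisfy $\Lambda(z_n)\to0$ and $z_n/|z_n|\to u$. Let $\xi$ be a limit point of a sequence $\xi^n\in\partial V(z_n)$.*

1. *If $u_2>0$, then $\xi=a\nabla G(u)$.*
2. *If $u_2\le0$, then $\xi_1=a$ and $\xi_2\ge a\rho$.*

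*In particular, the statements $\xi_1=\xi_2$, $\ \xi_1=aA$, and $u=\nu/|\nu|$ are equivalent.*

*Proof.* Since $\xi^n\cdot z_n\ge0$, we have $V(z')\le V(z_n)+\xi^n\cdot z'$ for $z'\in\mathbb S$. Hence $V(z')\le\xi\cdot z'$. By (14),
$$aG(z')\le\xi\cdot z'\qquad\text{for all }z'\in\mathbb S.$$
In particular $\xi_1\ge a$ and $\xi_2\ge a\rho$. Dividing (15) by $|z_n|$ gives $\xi\cdot u\le aG(u)$. If $u\in\mathbb S^o$, it follows that $\xi\in a\,\partial G(u)$, which proves the claim.

If $u=\nu/|\nu|$, we get $\xi_1=\xi_2$, and so $aG(x,y)\le\xi_1(x+y)$ on $\mathbb S$. This implies $\xi_1\ge aA$, and (15) gives the reverse inequality. If $u$ lies on the other edge, then $G(z_n)=\Lambda(z_n)$ for large $n$, and (15) gives $\xi_1\le a$.

The last assertion follows from the strict monotonicity noted after (11). ∎

Assume Condition 3.3 and fix an optimal control for $z\in\mathbb S^o$. For large $n$, put
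$$\tau_n\doteq n\wedge\inf\{t:V(Z(t))\le1/n\text{ or }S(t)\ge n\}.$$
By (7) and (15), $\Lambda(Z)\ge1/(aAn)$ on $[0,\tau_n]$. Also $\tau_n<\tau$ and $\tau_n\uparrow\tau$.

For $u\in\mathbb R^2$ and small $\epsilon>0$, the same control can be used from $z+\epsilon u$ on $[0,\tau_n]$. Subtract the original martingale (5) from the perturbed supermartingale, divide by $\epsilon$, and let $\epsilon\downarrow0$. By bounded convergence,
$$H_u(t)\doteq e^{-\beta t}V'(Z(t);D(t)u),$$
stopped at $\tau_n$, is a supermartingale, and

$$
\mathbb EH_u(\tau_n)\le V'(z;u).\tag{16}
$$

**Proposition 4.2.** *Under Condition 3.3, $V_x$ exists and is continuous on $\mathbb S^o$, and $\mathbb O=\{V_x>0\}$. For every optimal control from $z\in\mathbb S^o$, the limit $\Theta\doteq\lim_{t\uparrow\tau}V_x(Z(t))$ exists in $[a,aA]$ a.s. on $\{\tau<\infty\}$, and*

$$
V_x(z)=\mathbb E\big[e^{-(\beta-r)\tau}\Theta\big].\tag{17}
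$$

*On $\{\tau<\infty\}$, both $Z(t)$ and $Z(t-)$ belong to $\mathbb O$ for all $t<\tau$.*

*Proof.* Let $V_x^+\le V_x^-$ be the one-sided derivatives. Taking $u=\pm e_1$ in (16) gives
$$(V_x^--V_x^+)(z)\le\mathbb E\big[e^{-(\beta-r)\tau_n}(V_x^--V_x^+)(Z(\tau_n))\big].$$
The integrand is bounded. It tends to zero on $\{\tau<\infty\}$ by Lemma 4.1, and on $\{\tau=\infty\}$ because $\beta>r$. So $V_x$ exists everywhere in $\mathbb S^o$, and it is continuous by concavity. By (4), it vanishes exactly at the maximizers of $V$. Since $V(c/r,0)\ge f(c)/\beta$, we have $\sup V=\beta^{-1}\sup f$. Thus $\mathbb O=\{V_x>0\}$.

Now $H_{e_1}=-H_{-e_1}=e^{-(\beta-r)t}V_x(Z(t))$ is a martingale on each $[0,\tau_n]$, with values in $[0,aA]$. It therefore converges as $t\uparrow\tau$, and (17) follows from (16). Lemma 4.1 gives $\Theta\ge a$. A nonnegative martingale with a positive limit never vanishes. Together with (7), this proves the last assertion. ∎

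**Theorem 4.3.** *Assume Condition 2.1 and $V<\infty$. For any optimal control from $z\in\mathbb S^o$,*
$$\mathbb P(\tau<\infty)>0\quad\Longleftrightarrow\quad f'(0+)<\infty,\ \ \beta\ge\beta^*,\ \text{ and }\ z\in\mathbb O.$$

*Proof.* Under Condition 3.3, the assertion follows from (17). Suppose that Condition 3.3 fails. Then $V(\epsilon,0)/\epsilon\to\infty$ by (14) and Proposition 3.2.

Starting from $z+\epsilon e_1$, follow the given control until $\tau$ and then use the extra cash nearly optimally. This yields
$$V(z+\epsilon e_1)-V(z)\ge V(\epsilon,0)\,\mathbb Ee^{-\beta\tau}.$$
The left side is $O(\epsilon)$ by concavity, so $\mathbb Ee^{-\beta\tau}=0$. ∎

## 5. Sales near the solvency boundary

Condition 3.3 is assumed in sections 5–7. Define the *sell region*
$$\Sigma\doteq\{z\in\mathbb S^o:V'(z;\nu)=0\}.$$
It consists of the points having a supergradient with $\xi_1=\xi_2$, and it is closed in $\mathbb S^o$. If $z\in\Sigma$, then $V$ is constant on the half line $z+\mathbb R_+\nu$, and this half line lies in $\Sigma$.

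**Lemma 5.1.** *For an optimal control, a.s., the measure $dN$ on $[0,\tau)$ is carried by $\{t:Z(t)\in\Sigma\}$. Moreover, $V_x(Z(t))=V_x(Z(t-))$ for $t<\tau$.*

*Proof.* Let $t<\tau$ and $\xi\in\partial V(Z(t-))$. By (7) and (4),
$$0\le\xi\cdot\Delta Z(t)=(\xi_2-\kappa\xi_1)\Delta M(t)+(\xi_1-\xi_2)\Delta N(t)\le0.$$
Hence $\xi\in\partial V(Z(t))$, and $\xi_1=\xi_2$ if $\Delta N(t)>0$. This proves the second assertion and handles the atoms of $dN$.

Let $B$ be an open ball whose closure lies in $\mathbb S^o\setminus\Sigma$. By compactness, there is $\eta>0$ such that $V'(z';u)\ge\eta$ whenever $z'\in\bar B$ and $|u-\nu|\le\eta$. Fix $s\ge0$, and let $T$ be the first time $t\ge s$ at which
$$Z(t)\notin B,\qquad N(t)-N(s)\ge1,\qquad\text{or}\qquad\sup_{s\le t'\le t}|D(t)D(t')^{-1}\nu-\nu|\ge\eta.$$
This stopping time is bounded because $r>0$.

On $\{T>s\}$, cancel a fraction $\epsilon$ of the sales made during $(s,T)$, and cancel the trade at $T$. For small $\epsilon$ the new state is solvent. At time $T$ it equals
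$$Z(T-)+\epsilon\int_{(s,T)}D(T)D(t)^{-1}\nu\,dN(t).$$
Compare the two processes (5) at $T$, use (7), divide by $\epsilon$, and let $\epsilon\downarrow0$. We obtain
$$0\ge\eta\,\mathbb E\big[e^{-\beta T}(N(T-)-N(s))1_{\{T>s\}}\big].$$
Thus $N$ is constant on $[s,T)$.

Now let $s$ and the center and radius of $B$ be rational. It follows that $N$ is constant near every continuity time $t\in(0,\tau)$ of $Z$ with $Z(t)\notin\Sigma$. This handles the nonatomic part of $dN$. ∎

**Regions that are never visited.** Let $\theta\in\{1,\kappa\}$, and let $g:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, and Lipschitz. Write $g'$ for its left derivative and $g''$ for its a.e. second derivative. Set

$$
q(l,y)\doteq\tfrac12\sigma^2\theta^2y^2g''(l)+\big((b-r)\theta y+rl\big)g'(l)+\tilde f(g'(l))-\beta g(l).\tag{18}
$$

**Lemma 5.2.** *Let $\mathbb D\subset\mathbb S^o\setminus\{y=0\}$ be open. Suppose that*

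1. *$V(z)\ge g(x+\theta y)$ in $\mathbb D$, with equality on $\partial\mathbb D$;*
2. *for $z\in\mathbb D$ with $x+\theta y$ outside a fixed Lebesgue null set, $q(x+\theta y,y)\le0$, with strict inequality if $z\in\mathbb O$.*

*Then $V(z)=g(x+\theta y)$ in $\mathbb D$. For every optimal control, a.s., $Z(t)\notin\mathbb D\cap\mathbb O$ for all $t\ge0$.*

*Proof.* Take an optimal control and put $P\doteq X+\theta Y$. Then
$$dP=(rP+(b-r)\theta Y-C)dt+\sigma\theta Y\,dW-(\kappa-\theta)dM-(\theta-1)dN.$$
Fix $s\ge0$, work on $\{Z(s)\in\mathbb D\}$, and let $T$ be the next exit time from $\mathbb D$. If $T<\infty$, the segment from $Z(T-)$ to $Z(T)$ meets $\partial\mathbb D$. Both $V$ and $g(x+\theta y)$ are nonincreasing along this segment, so $V(Z(T))\le g(P(T-))$.

Apply the Meyer–Itô formula [15, Chapter IV] to $g(P)$. The trades, the jump corrections, and the singular part of the second derivative contribute nonpositive terms. Since $Y\ne0$ on $[s,T)$, the process $P$ spends zero time there in the exceptional null set. The martingale property of (5), localization, and Fatou's lemma give
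$$e^{-\beta s}V(Z(s))\le e^{-\beta s}g(P(s))+\mathbb E\Big[\int_s^Te^{-\beta t}q(P,Y)dt\,\Big|\,\mathcal F_s\Big].$$

By hypothesis 1, the integral must vanish. By hypothesis 2 and right continuity, it is negative if $Z(s)\in\mathbb O$. So $\mathbb P(Z(s)\in\mathbb D\cap\mathbb O)=0$ for each $s$. Since $\mathbb D\cap\mathbb O$ is open, it is a.s. never visited.

Finally, start from $z\in\mathbb D$. We have $V(z)=V(Z(0))\le g(x+\theta y)$. This follows from the last display if $Z(0)\in\mathbb D$, and from the segment argument otherwise. ∎

Put $v(x)\doteq V(x,0)$. The first application extends the familiar fact that short positions are not optimal.

**Corollary 5.3.** *We have $V(z)=v(\Lambda(z))$ for $y\le0$. An optimal state never lies in $\mathbb O\cap\{y<0\}$ at a time $t\ge0$.*

*Proof.* Apply Lemma 5.2 with $\theta=\kappa$, $g=v$, and $\mathbb D=\mathbb S^o\cap\{y<0\}$. Hypothesis 1 follows by closing the short position. Using constant consumption and no trades in (5) gives $rlv'(l)+\tilde f(v'(l))\le\beta v(l)$. Hence $q(l,y)\le(b-r)\kappa yv'(l)\le0$. If $v'(\Lambda(z))=0$, then $V(z)\ge v(\Lambda(z))=\sup V$, so $z\notin\mathbb O$. ∎

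The next proposition is the key step.

**Proposition 5.4.** *For every $m>0$ there is $l_1>0$ such that the half strip*
$$\{x<-3m,\ 0<x+y<l_1\}$$
*lies in $\Sigma$ and is a.s. never visited by an optimal state at a time $t\ge0$.*

*Proof. Step 1: the point $z_0\doteq m\nu$ lies in the closure of $\Sigma$.* Suppose not. By Lemma 4.1, there is a closed ball $B$ about $z_0$, of radius less than $\min\{m/2,1/4\}$, such that $B\cap\mathbb S\subset\mathbb K$ and all supergradients of $V$ in $B\cap\mathbb S^o$ satisfy
$$a<\xi_1<\xi_2<\kappa\xi_1.$$
By (6), every smooth $\varphi$ that touches $V$ from above in this set satisfies $\mathcal L\varphi\ge0$ at the contact point.

Let $\omega(z)\doteq x+y-|z-z_0|^2$ and $\psi\doteq e^{\alpha\omega}-1$. On $B$ we have $y\,\omega_y\ge m/4$, so $\mathcal L\psi>0$ there when $\alpha$ is large. On $B\cap\partial\mathbb S$ we have $\psi\le0$. The set $\partial B\cap\{\omega\ge0\}$ is a compact subset of $\mathbb S^o$, and $V<aG$ on it by Lemma 3.5. Hence, for some $\epsilon>0$,
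$$V-aG+\epsilon\psi\le0\qquad\text{on }\partial(B\cap\mathbb S).$$

Suppose this function had a positive maximum $\gamma$ over $B\cap\mathbb S$. Then $\varphi\doteq aG-\epsilon\psi+\gamma$ would touch $V$ from above at an interior point. But $\mathcal L\varphi=-\epsilon\mathcal L\psi-\beta\gamma<0$ by (12), which is impossible. Therefore
$$(aG-V)(z_0+le_2)\ge\epsilon\alpha(l-l^2)$$
for small $l>0$. The left side vanishes at $l=0$, and by Lemma 4.1 its a.e. derivative tends to zero as $l\downarrow0$. This is a contradiction.

*Step 2: one sell point produces a half strip.* By Step 1, choose $z_1\in\Sigma$ near $z_0$, with $x_1>-2m$, and put $l_1\doteq x_1+y_1$. By Lemma 4.1 and $A>1$, we may take $l_1$ so small that
$$V_x\ge a\ \text{ on }\{x\le-2m,\ 0<x+y\le l_1\},\qquad\beta Al_1<(b-r)m.$$
By the theorems of Alexandrov and Fubini, there is $m'\in(2m,3m)$ such that $V$ is twice differentiable at $(-m',m'+l)$ for a.e. $l>0$. We apply Lemma 5.2 with
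$$\theta=1,\qquad g(l)\doteq V(-m',m'+l),\qquad\mathbb D\doteq\{x<-m',\ 0<x+y<l_1\}\subset\mathbb O.$$

Selling stock shows that $V\ge g(x+y)$ in $\mathbb D$. Equality is clear on the sides $x=-m'$ and $x+y=0$. It also holds on the side $x+y=l_1$, because $V$ is constant on $z_1+\mathbb R_+\nu$. Thus hypothesis 1 holds.

At $(-m',m'+l)$ we have $a\le V_x\le g'(l)$, so $\tilde f(V_x)=\tilde f(g'(l))=0$. Equation (6) therefore gives, for a.e. $l\in(0,l_1)$,
$$q(l,m'+l)=\tfrac12\sigma^2(m'+l)^2g''+b(m'+l)g'-rm'g'-\beta g\le\mathcal LV\le0.$$
For $y\ge m'$, using $g(l)\le aAl$,
$$y^3\frac{\partial}{\partial y}\frac{q(l,y)}{y^2}=-(b-r)yg'+2(\beta g-rlg')\le-2a(b-r)m+2a\beta Al_1<0.$$
Points of $\mathbb D$ satisfy $y>m'+l$, where $l=x+y$. Hence $q(l,y)<0$ there for a.e. $l$, which is hypothesis 2. Lemma 5.2 shows that $\mathbb D$ is never visited and that $V=g(x+y)$ on it. In particular, $\mathbb D\subset\Sigma$. ∎

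**Theorem 5.5.** *Assume Conditions 2.1 and 3.3.*

1. *For every optimal control from $z\in\mathbb S^o$, we have $Z(\tau-)=0$ a.s. on $\{\tau<\infty\}$.*
2. *For each $m>0$, all points of $\mathbb S^o$ sufficiently near $m\nu$ belong to $\Sigma$. However, if $z_n\in\Sigma$ and $z_n\to0$, then $z_n/|z_n|\to\nu/|\nu|$. In particular, $\Sigma$ is not a cone.*

*Proof.* Interior points near a boundary point belong to $\mathbb O$, since $V$ is small there. By Corollary 5.3 and Proposition 5.4, each nonzero boundary point has a neighborhood whose intersection with $\mathbb S^o$ is a.s. never visited. Countably many such neighborhoods cover $\partial\mathbb S\setminus\{0\}$. Since $\tau>0$ and $Z(\tau-)\in\partial\mathbb S$, part 1 follows. Part 2 follows from Proposition 5.4 and Lemma 4.1. ∎

## 6. Investors without stock

For $p>0$, let $I(p)$ be the smallest maximizer of $f(c)-pc$. The function $I$ is nonincreasing and is positive on $(0,a)$. The maximizer is unique for all but countably many $p$. Define

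$$
\chi(T)\doteq\int_0^Te^{-rt}I\big(ae^{-(\beta-r)(T-t)}\big)dt,\qquad
T^*\doteq\frac{\log(\kappa/\rho)}{b-r},\qquad x^*\doteq\chi(T^*).\tag{19}
$$

The function $\chi$ is continuous and strictly increasing, with $\chi(0)=0$. The horizon $T^*$ does not depend on $f$, and it is positive exactly when $\beta>\beta^*$.

**Proposition 6.1.** *Let $x=\chi(T)$ with $0<T\le T^*$. Then $v'(x)=ae^{-(\beta-r)T}$. The unique optimal control from $(x,0)$ makes no trades, has $\tau=T$, and consumes at rate $I(ae^{-(\beta-r)(T-t)})$ for $t<T$. For $x>x^*$, we have $v'(x)<ae^{-(\beta-r)T^*}$.*

*Proof.* For $t\in[0,T]$, set
$$\eta(t)\doteq ae^{-(\beta-r)(T-t)},\qquad p(t)\doteq\rho e^{(b-r)(T-t)}.$$
Then $1<p(t)\le\kappa$, and $p(t)<\kappa$ for $t>0$. For any admissible control from $(x',0)$, the process
$$e^{-\beta t}\eta(t)\big(X(t)+p(t)Y(t)\big)+\int_{[0,t]}e^{-\beta s}\eta\,\big(C\,ds+(\kappa-p)dM+(p-1)dN\big)$$
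is a nonnegative local martingale starting at $\eta(0)x'$.

By Lemma 3.5 and $1<\rho<\kappa$, we have $V(z)<a(x+\rho y)$ for all $z\in\mathbb S\setminus\{0\}$. Also $f(C)\le\tilde f(\eta)+\eta C$, and $J\le\mathbb E\,\Xi(T)$. Together these give

$$
J((x',0),U)\le\int_0^Te^{-\beta t}\tilde f(\eta(t))dt+\eta(0)x'.\tag{20}
$$

Equality requires $C=I(\eta)$ a.e. on $[0,T]$, no sales on $[0,T]$, no purchases on $(0,T]$, and $Z(T)=0$. The last requirement also excludes a purchase at time zero, and it then forces $x'=\chi(T)$. Conversely, the stated control attains equality when $x'=\chi(T)$.

Since optimal controls exist, the right side of (20) is a supporting line of $v$ that touches it only at $\chi(T)$. This proves all assertions when $T^*>0$. When $T^*=0$, the last assertion follows from $v'(x)\le v(x)/x<a$. ∎

**Proposition 6.2.** *The set $\Sigma\cap\mathbb O$ is contained in $\{y>0\}$. If $x>x^*$ and $(x,0)\in\mathbb O$, then every optimal control from $(x,0)$ has $M(t)>0$ for all $t>0$, a.s.*

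*Proof.* Take an optimal control from any $(x,0)\in\mathbb O$, and let
$$T\doteq\tau\wedge\inf\{t:M(t)+N(t)>0\}.$$
Before $T$, the continuous martingale $\Xi$ has finite variation, so it is constant. Thus, for $t<T$,
$$v(x)=\int_0^te^{-\beta s}f(C(s))ds+e^{-\beta t}v(X(t)).$$
Each realized consumption path on $[0,t]$ can be used as a deterministic control from every $x'$ near $x$. Hence
$$v(x')-v(x)\ge e^{-\beta t}\big[v(X(t)+e^{rt}(x'-x))-v(X(t))\big].$$
Differentiating at $x'=x$ gives

$$
v'(X(t))=e^{(\beta-r)t}v'(x),\qquad t<T.\tag{21}
$$

Consequently $T\le\bar T\doteq(\beta-r)^{-1}\log(a/v'(x))$. Equality holds on $\{T=\tau\}$, because there $X(T-)=0$ and $v'(0+)=a$. On $\{T<\tau\}$, (21) and (7) show that the state remains in $\mathbb O$ for some time after $T$. It cannot become short during that time, by Corollary 5.3. Therefore $M(t)>0$ for all $t>T$ on this event.

Now start from $(x,\epsilon)$. Let $\pi(t)\doteq\int_{[0,t]}S^{-1}dM$ be the number of shares bought, and replace $\pi$ by $(\pi-\epsilon)^+$. The new state is
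$$Z^\epsilon(t)=Z(t)+\Big(\kappa\int_{[0,t]}e^{r(t-s)}S(s)\,d(\pi\wedge\epsilon)(s),\ \ (\epsilon-\pi(t))^+S(t)\Big).$$
Both added components are nonnegative, so the new control is admissible. With $T_\delta\doteq T+\delta1_{\{T<\tau\}}$, (5) gives
$$V(x,\epsilon)-V(x,0)\ge\mathbb E\,e^{-\beta T_\delta}\big[V(Z^\epsilon(T_\delta))-V(Z(T_\delta))\big].$$

Divide the bracket by $\epsilon$ and let $\epsilon\downarrow0$. On $\{T=\tau\}$ the limit is $a\rho S(T)$, by (14). On $\{T+\delta<\tau\}$ it is $\kappa e^{r\delta}S(T)V_x(Z(T+\delta))$. Apply Fatou's lemma as $\epsilon\downarrow0$ and then as $\delta\downarrow0$. Using (4), (21), and Lemma 5.1, we obtain

$$
\kappa\ge\frac{V'((x,0);e_2)}{v'(x)}\ge\mathbb E\big[e^{-bT}S(T)\,Q\big],\qquad
Q\doteq e^{(b-r)T}\big(\rho1_{\{T=\tau\}}+\kappa1_{\{T<\tau\}}\big).\tag{22}
$$

Since $T$ is bounded, $\mathbb Ee^{-bT}S(T)=1$. Since $Q\ge\rho>1$, it follows that $(x,0)\notin\Sigma$. A point of $\Sigma\cap\mathbb O$ with $y<0$ would give a point of $\Sigma\cap\mathbb O$ on the axis, by moving in the direction $\nu$. This proves the first assertion.

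If $x>x^*$, then $\bar T>T^*$ by Proposition 6.1. Hence $Q\ge\kappa$, with strict inequality unless $T=0$. By (22), $T=0$ a.s. ∎

## 7. Main result on the approach to ruin

Combining the preceding sections, we obtain the following description.

**Theorem 7.1.** *Assume Conditions 2.1 and 3.3, and consider any optimal control from $z=(x,y)\in\mathbb O$.*

1. *Suppose $y\le0$ and $\Lambda(z)\le x^*$. The investor closes any short position at time zero, never trades again, and is ruined at the deterministic time $\tau=\chi^{-1}(\Lambda(z))\le T^*$.*
2. *Suppose $y>0$ or $\Lambda(z)>x^*$. Almost surely on the event $\{\tau<\infty\}$, which has positive probability, $Y(t)>0$ for $0<t<\tau$, sales occur in every interval $(\tau-\delta,\tau)$, and*
$$Z(t)\to0,\qquad\frac{Y(t)}{\Lambda(Z(t))}\to\infty\qquad\text{as }t\uparrow\tau.$$
*Moreover, $V$ is differentiable at $z$, and*

$$
V_x(z)=Af'(0+)\,\mathbb E\big[e^{-(\beta-r)\tau}\big],\qquad
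V_y(z)=Af'(0+)\,\mathbb E\big[e^{-\beta\tau}S(\tau)\big].\tag{23}
$$

*Proof.* If $y<0$, then (7) and Corollary 5.3 give $Y(0)\ge0$. The control therefore closes the short position and continues as an optimal control from $(\Lambda(z),0)$. Part 1 now follows from Proposition 6.1, and for the path properties in part 2 we may assume $y\ge0$.

Work on $\{\tau<\infty\}$. By Proposition 4.2 and Corollary 5.3, the state and its left limits lie in $\mathbb O\cap\{y\ge0\}$ before $\tau$. By Lemma 5.1 and Proposition 6.2, $dN$ does not charge the times $t<\tau$ with $Y(t)=0$.

We claim that a positive stock holding stays positive until $\tau$. Otherwise there is a first subsequent time $t<\tau$ with $Y(t-)\wedge Y(t)=0$. The case $Y(t-)>0=Y(t)$ would be a sale ending on the axis, which we have just excluded. If $Y(t-)=0$, then $Z(t-)\notin\Sigma$. Since $\Sigma$ is closed in $\mathbb S^o$, there are no sales just before $t$. So $Y/S$ is positive and nondecreasing just before $t$, a contradiction.

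If $y=0$, then $Y$ cannot vanish on an initial interval. On such an interval there would be no sales, but there would be purchases by Proposition 6.2. In all cases, therefore, $Y>0$ on $(0,\tau)$.

By Theorem 5.5, $Z(\tau-)=0$. Since $Y/S$ decreases only through sales, sales must accumulate at $\tau$. Lemma 5.1 gives times $t_n\uparrow\tau$ with $Z(t_n)\in\Sigma$. By Lemma 4.1, $V_x(Z(t_n))\to aA$, so the limit $\Theta$ in Proposition 4.2 equals $aA$.

Apply Lemma 4.1 again, now along an arbitrary sequence of times increasing to $\tau$. It shows that $Z(t)/|Z(t)|\to\nu/|\nu|$, and hence that $Y/\Lambda(Z)\to\infty$. It also shows that all supergradients at $Z(t)$ tend to $(aA,aA)$.

Finally, $|H_u(t)|$ is bounded by a constant times $e^{-(\beta-r)t}+e^{-\beta t}S(t)$. Because $\beta>b$, this bound tends to zero a.s. and has an integrable supremum. Letting $n\to\infty$ in (16) gives
$$V'(z;u)\ge aA\,\mathbb E\big[e^{-\beta\tau}\big(e^{r\tau}u_1+S(\tau)u_2\big)\big]\qquad\text{for all }u\in\mathbb R^2.$$
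Concavity gives $V'(z;u)+V'(z;-u)\le0$, so equality holds for every $u$. This proves (23). ∎

**Corollary 7.2.** *Assume Condition 2.1, $a<\infty$, and $\beta>\beta^*$. Let $0<x\le x^*$, and let $\tau^{x,y}$ be the exit time of any optimal control from $(x,y)$. Then*
$$\lim_{y\downarrow0}\mathbb E\,e^{-(\beta-r)\tau^{x,y}}=\frac1A\,e^{-(\beta-r)\tau^{x,0}}.$$
*Since $A>1$, $\tau^{x,y}$ does not converge in law to $\tau^{x,0}$.*

*Proof.* By (23) and the continuity of $V_x$, the limit is $v'(x)/(aA)$. Now apply Proposition 6.1. ∎

## 8. Numerical illustration

Take the market data of [2], namely $r=0.07$, $b=0.12$, $\sigma=0.40$, and $\lambda=\mu=0.01$. Formula (9) gives $\beta^*\approx0.208$. With $\lambda=\mu=0.05$, the threshold falls to about $0.147$. The utility $2\sqrt c$ used in [2] has $a=\infty$, so ruin is not optimal in that example.

With fees of $0.01$ and $\beta=0.30$, we find $\zeta\approx1.270$, $\rho\approx1.006$, $A\approx1.081$, and $T^*\approx0.28$. These values apply to every utility satisfying Condition 2.1 with $a<\infty$. For $f(c)=c\wedge p$, the participation level is $x^*=p(1-e^{-rT^*})/r\approx0.28p$.

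## 9. Appendix

*Proof of Lemma 3.1.* Continuity is clear from (9). Let $\phi\doteq k/k'$. Since $(w-\phi)'=kk''/(k')^2$,
$$1/\rho=\zeta-\phi(\zeta)=\min_{w\ge1}\,(w-\phi(w))<1.$$
By (8),
$$\phi'=1+\frac{2\phi}{\sigma^2w^2}\big((b-r)w-(\beta-r)\phi\big),\qquad\phi(1)=0.$$
For $\phi>0$, the right side is strictly decreasing in $\beta$. By comparison, $\phi(w)$ is strictly decreasing in $\beta$ for each $w>1$. Hence so is $\rho$.

The bounds $1<\rho<(\beta-r)/(\beta-b)$ show that $\rho\to1$ as $\beta\to\infty$. As $\beta\downarrow b$, the quantity $n_+-1$ is of exact order $\beta-b$, while $n_-\to-2(b-r)/\sigma^2<0$. Thus $\zeta=O((\beta-b)^{-\gamma})$ for some $\gamma<1$, and $\rho\to\infty$ by (9). ∎

*Proof of Lemma 3.4.* Let $(C_n,M_n,N_n)$ be a maximizing sequence. By (13), $\{C_n\}$ is bounded in $L^1(e^{-\beta t}dt\otimes d\mathbb P)$.

For any admissible control, $P\doteq X+\sqrt\kappa\,Y$ dominates a positive multiple of $|Z|$. Hence there are constants $K,c>0$ such that
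$$dP\le KP\,dt-c\,(dM+dN)+\sigma\sqrt\kappa\,Y\,dW.$$
It follows that $\sup_n\mathbb E[M_n(t)+N_n(t)]<\infty$ for every $t$.

Komlós's theorem [13] states that a bounded sequence in $L^1$ has a subsequence all of whose further subsequences converge a.e., in the Cesàro sense, to a common limit. Use a diagonal argument and replace the controls by Cesàro means. These are admissible, and they are still maximizing by concavity. We may thus assume that $C_n\to C$ a.e., and that $M_n(t)$ and $N_n(t)$ converge a.s. for all rational $t$.

Let $M,N$ be the right continuous regularizations of the limits. Almost surely, $dM_n\to dM$ and $dN_n\to dN$ weakly on $[0,t]$ whenever $t>0$ is a continuity point of $M+N$. The solution of (1) is
$$Z(t)=D(t)\Big(z+\int_{[0,t]}D(s)^{-1}\big[(-\kappa,1)\,dM-\nu\,dN-e_1C\,ds\big]\Big).$$
At these continuity points, $Y_n(t)\to Y(t)$, and Fatou's lemma gives $X(t)\ge\limsup_nX_n(t)$. Thus $Z(t)\in\mathbb S$ at these times, and at all times by right continuity.

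Finally, $f(c)/c\to0$ and the $L^1$ bound make $\{f(C_n)\}$ uniformly integrable. The limiting control therefore attains $V(z)$. ∎
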